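# The Local Sample Size Needed for Efficient Distributed Learning with Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an $s$-sparse predictor in $p$ dimensions from $m$ machines holding $n$ observations each. Wang, Kolar, Srebro and Zhang showed that logarithmically many rounds of communication recover the centralized error bound when $n\gtrsim s^2\log p$, and asked whether this requirement can be lowered. We locate the threshold up to logarithmic factors. For any smooth convex loss, with bounded features and restricted strong convexity, the centralized bound is reached in $\widetilde O(1+\min\{(s/n)^{1/2},(s/m)^{1/3}\})$ rounds, with no condition on $n$. Conversely, for least squares in polynomially large dimension, every protocol whose workers send $\widetilde O(p)$ bits per round needs $\widetilde\Omega(\min\{(s/n)^{1/3},(s/m)^{1/8}\})$ rounds. Polylogarithmically many rounds therefore suffice exactly when $n+m=\widetilde\Omega(s)$.

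## 1 Introduction

Consider learning the best linear predictor under a convex loss,

$$\beta^*=\arg\min_\beta\ \mathbb E_{(x,y)\sim\mathcal D}\,\ell(y,\langle x,\beta\rangle), \tag{1.1}$$

when $\beta^*\in\mathbb R^p$ is supported in a set $S$ of size $s$. There are $N=nm$ independent observations, and each of $m\ge2$ machines stores $n$ of them. The first machine is the master and the others are workers. In one round the master sends a message and every worker replies with about $p$ numbers. The goal is to match the $\ell_1$ regularized estimator computed from all the data, in few rounds.

The EDSL method of Wang et al. (2016) corrects the master's local loss with the global gradient. Their Theorem 3.3 yields a contraction of the error once $n\gtrsim s^2\log p$. For losses that are not quadratic it also needs a bounded third derivative and an accurate starting point. They leave open whether low communication is possible with smaller local samples.

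We answer this question in both directions. A modified algorithm needs only $n+m$ to be nearly linear in $s$, and it uses neither the third derivative nor any curvature of the local loss. Below this threshold, polynomially many rounds are unavoidable. The lower bound is the main technical contribution. It concerns i.i.d. data and allows arbitrary messages and unlimited computation.

**Notations.** We write $\mathcal L$ for the average loss over all $N$ observations and $F_\lambda=\mathcal L+\lambda\|\cdot\|_1$. The Bregman divergence of $f$ is $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. The $\ell_1$ ball with center $c$ and radius $r$ is $\mathbb B(c,r)$. The letter $C$ denotes absolute constants that may change from line to line, and tildes hide logarithmic factors.

### 1.1 Overview of main results

Let $L$ be the smoothness of the loss, $\kappa$ the restricted strong convexity constant, and $d=Ls/\kappa$. Let $T_0$ be the logarithm of the ratio of the initial error to the centralized error. Table 1 compares the guarantees.

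| Approach | Local sample size | Rounds |
|---|---|---|
| Wang et al. (2016) | $n\gtrsim d^2\log p$ | $O(\log m)$ |
| Accelerated gradient methods | any | $\widetilde O(\sqrt d)$ |
| Corollary 3.4 | $n\gtrsim T_0\,d\log(pT_0)$ | $T_0$ |
| Theorem 3.5 | any | $\widetilde O(1+\min\{(d/n)^{1/2},(d/m)^{1/3}\})$ |
| Theorem 3.6 (all protocols, $d\asymp s$) | any | $\widetilde\Omega(\min\{(s/n)^{1/3},(s/m)^{1/8}\})$ |

Table 1: Rounds needed to match the centralized error with messages of size $\widetilde O(p)$.

Whenever $N\ge d$, Theorem 3.5 gives at most $\widetilde O(d^{1/5})$ rounds, however $N$ is split into $n$ and $m$. The last two rows agree on the threshold, but not on the exponent below it.

### 1.2 Related Work

Gradient-corrected local losses go back to Shamir et al. (2014). For sparse problems they were developed by Wang et al. (2016) and Jordan et al. (2019), with local sample sizes at least quadratic in $s$. Accelerated gradient methods need no condition on $n$ (Maros and Scutari, 2022; Ilandarideva et al., 2023). They are fast when the restricted condition number is bounded, but under the present assumptions that number can be of order $d$. For Euclidean strongly convex objectives, Lee et al. (2015) used local variance reduction to save a factor $\sqrt n$ in rounds.

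Our algorithm adapts known tools to the $\ell_1$ geometry:

- variance reduction (Johnson and Zhang, 2013; in general norms, Allen-Zhu, 2017);
- restarts on shrinking balls (Agarwal et al., 2012);
- contracting proximal steps (Doikov and Nesterov, 2020);
- reuse of one sample across accurately solved subproblems, which is due to Jin et al. (2025) and which we implement by randomly shifted rounding, as in Saks and Zhou (1999).

Braverman et al. (2016) bound the number of bits needed for sparse regression, at a level that one round of gradients already meets. The round lower bounds of Arjevani and Shamir (2015) and Lee et al. (2015) restrict the operations that machines may perform. Dagan and Shamir (2018), Garg et al. (2026) and Pensia et al. (2026) prove communication or memory bounds for detecting hidden structure. We know of no earlier polynomial round lower bound for unrestricted protocols in i.i.d. sparse regression. Our construction hides Nesterov's tridiagonal quadratic among irrelevant features, in the spirit of pointer chasing (Nisan and Wigderson, 1993). Its analysis uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

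## 2 Methodology

**The master's sample.** Condition on the $N$ observations, listed in random order, so that their assignment to machines is uniformly random. Suppose each worker first forwards $k_0\ge0$ observations, one per round. The master then holds either all the data or a uniformly random subset of size at least $\max(n,k_0m)$.

It can therefore draw $\max(n,k_0m)$ independent uniform indices from $[N]$ and access those observations. When $v$ distinct indices have been drawn, it repeats a uniformly chosen one with probability $v/N$, and otherwise takes its next unused observation. A *batch* is a block of $b$ such draws.

**One round.** Given $c$ and $r$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(v)=1/(|v|+r/p)$. Put $\omega(z)=2r\sum_k\phi(z_k-c_k)$ and $V_{c,r}=D_\omega$. For $u,z\in\mathbb B(c,r)$,

$$V_{c,r}(u,z)\ge\tfrac12\|u-z\|_1^2,\qquad V_{c,r}(u,c)\le2r^2\log(1+p),\qquad\|\nabla_zV_{c,r}(u,z)\|_\infty\le4pr. \tag{2.1}$$

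These follow, in order, from Cauchy–Schwarz, from $\phi(v)\le|v|\log(1+p|v|/r)$, and from $2r\phi''\le2p$.

Let $f=N^{-1}\sum_if_i$, where $f_i$ depends on observation $i$ and is convex and $L_f$-smooth in $\ell_1$. Let $\mathcal R$ be a finite convex function known to the master. Let $\mathcal B$ be closed and convex with $c\in\mathcal B\subseteq\mathbb B(c,r)$, and let $0<\alpha\le1$.

> **Algorithm 1:** $\mathrm{Pass}(f+\mathcal R,\mathcal B,c,r,\alpha)$.
>
> **Workers:** Send local gradients at $c$, so that the master obtains $g=\nabla f(c)$.
>
> **Master:** Take a batch $i_1,\dots,i_b$. Set $z_0=c$ and $\eta=\alpha/(128L_f)$. For $k=1,\dots,b$, compute
> $$z_k=\arg\min_{z\in\mathcal B}\ \langle\nabla f_{i_k}(z_{k-1})-\nabla f_{i_k}(c)+g,\,z\rangle+\mathcal R(z)+V_{c,r}(z,z_{k-1})/\eta .$$
> Return $b^{-1}\sum_{k=1}^bz_k$.

The workers act as in EDSL. The master makes one pass over its gradient-corrected loss instead of minimizing it. To use finitely many bits, all machines may round the entries of each $\nabla f_i(c)$ to multiples of $L_fr/b$ before summing. The resulting $g$ still does not depend on the assignment to machines.

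**Small local samples.** When the batch is too small for one pass to reduce the error, we use the following stage, which halves an error radius $r$. Its parameters are set in Appendix A.4.

> **Algorithm 2:** $\mathrm{Stage}(c,r)$.
>
> Put $\lambda=\kappa r/(16s)$, $\mathcal B=\mathbb B(c,r)$, $\bar\beta_0=z_0=c$ and $A_t=t(t+1)/2$. For $t=1,\dots,H$:
>
> 1. Let $\pi_t(z)=(A_{t-1}\bar\beta_{t-1}+tz)/A_t$ and $G_t(z)=A_tF_\lambda(\pi_t(z))+\gamma V_{c,r}(z,z_{t-1})$.
> 2. Set $c_0=z_{t-1}$. For $k=0,\dots,K-1$, use batch number $k$ to compute $c_{k+1}=\mathrm{Pass}(G_t,\mathcal B\cap\mathbb B(c_k,r_k),c_k,r_k,1/4)$, with smooth part $A_t\mathcal L\circ\pi_t$.
> 3. Round $c_K$ down to a grid of mesh $\zeta$ with a fresh uniform shift. Let $z_t$ be an $\ell_1$ projection of the result onto $\mathcal B$, with fixed tie-breaking. Set $\bar\beta_t=\pi_t(z_t)$.
>
> Return $\bar\beta_H$.

The same $K$ batches serve in every step of every stage.

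## 3 Theoretical Results

**Assumption 3.1.** *The features satisfy $\|x\|_\infty\le1$, and $\ell(y,\cdot)$ is convex with an $L$-Lipschitz derivative.*

Each observation's loss is then $L$-smooth in $\ell_1$. Any other bound on the features can be absorbed into $L$.

**Assumption 3.2.** *For known numbers $\lambda_*,\kappa,R>0$, we have $\|\nabla\mathcal L(\beta^*)\|_\infty\le\lambda_*$, $\|\beta^*\|_1\le R$, and*

$$D_{\mathcal L}(\beta^*+\Delta,\beta^*)\ge\kappa\|\Delta\|_2^2\quad\text{whenever }\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\text{ and }\|\Delta\|_2\le R/\sqrt s .$$

Only the pooled loss appears here. If the local curvature condition of Wang et al. holds with probability $1-\delta$, then with probability $1-2\delta$ it holds on half of the machines, which gives ours with $\kappa/2$. The two assumptions imply $\kappa\le L/2$. Put

$$d=\frac{Ls}{\kappa},\qquad r_*=\frac{32s\lambda_*}{\kappa},\qquad T_0=\lfloor\log_2(R/r_*)\rfloor,$$

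and assume $R\ge2r_*$. Call $\beta$ *$r$-accurate* if

$$\|\beta-\beta^*\|_1\le r\quad\text{and}\quad D_{\mathcal L}(\beta,\beta^*)\le\kappa r^2/s .$$

Up to constants, $r_*$-accuracy is the usual guarantee for the centralized estimator. Our first result is a recursive bound.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, let $\widehat\beta_t$ be $r$-accurate with $r_*\le r\le R$. Let $\Gamma=\log((p+1)/\delta)$ and suppose $\rho=100(d\Gamma/b)^{1/4}\le1$. Put $r'=\max(\rho r,r_*)$ and $\lambda=\kappa r'/(8s)$. Then, with a fresh batch,*

$$\widehat\beta_{t+1}=\mathrm{Pass}\big(F_\lambda,\mathbb B(\widehat\beta_t,r),\widehat\beta_t,r,35\sqrt{d\Gamma/b}\big)$$

*is $r'$-accurate with probability at least $1-\delta$.*

**Corollary 3.4.** *Suppose also that $0$ is $R$-accurate and $n\ge CT_0\,d\log(2pT_0/\delta)$. Then $T_0$ rounds give a $2r_*$-accurate estimator with probability at least $1-\delta$, and no observation is forwarded.*

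The next theorem removes the condition on $n$.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, run $T_0$ stages of Algorithm 2 from $c=0$ and $r=R$, each starting from the previous output with half the radius. With probability at least $1-\delta$ the result $\widehat\beta$ is $2r_*$-accurate, so that $\|\widehat\beta-\beta^*\|_1\le64s\lambda_*/\kappa$. The number of rounds, including those that forward observations, is at most*

$$CT_0\log^{5/2}\!\Big(\frac{2pNdT_0}{\delta}\Big)\Big(1+\min\Big\{\Big(\frac dn\Big)^{1/2},\Big(\frac dm\Big)^{1/3}\Big\}\Big).$$

For the lower bound, take the squared loss. Let $\mathcal P(s,p)$ be the class of distributions such that:

- $x\in\{\pm1\}^p$, and $y$ is an integer with $|y|\le s$;
- $\Sigma=\mathbb Exx^T\succeq I/2$;
- $\mathbb Ee^Z\le e^{\mathbb EZ^2}$ for every linear combination $Z$ of $y$ and the features;
- the minimizer (1.1) satisfies $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le1$ and $\mathbb E(y-\langle x,\beta^*\rangle)^2\le2$.

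A *protocol* may be randomized, and the master's messages are unrestricted. The workers' replies are arbitrary bit strings whose lengths are fixed in advance.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $T\ge1$, $M=nms$, $p\ge M^{20}$, and*

$$s\ge C\big(T^3n+T^7(m+B/p)\big)\log^3M. \tag{3.1}$$

*For every $T$-round protocol in which the workers send at most $B$ bits in total, some distribution in $\mathcal P(s,p)$ satisfies*

$$\mathbb P\big(\|\widehat\beta-\beta^*\|_2\ge0.01\big)\ge1/3 .$$

In contrast, the centralized error on this class is $O(\sqrt{s\log p/N})$.

### 3.1 Sketch of Proof

The upper bounds rest on two lemmas. The first describes one round.

**Lemma 3.7.** *Let $G=f+\mathcal R$, $G^*=\min_{\mathcal B}G$ and $\Gamma=\log((p+1)/\delta)$. For fixed inputs, with probability at least $1-\delta$, the output $\bar z$ of Algorithm 1 satisfies*

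$$G(\bar z)-G^*\le\alpha\,(G(c)-G^*)+\frac{2400L_fr^2\Gamma}{\alpha b}.$$

The second converts optimization error into estimation error.

**Lemma 3.8.** *Suppose Assumptions 3.1 and 3.2 hold and $r_*\le r\le R$.*

*(a) If $\lambda=\kappa r/(8s)$ and $F_\lambda(\beta)\le F_\lambda(\beta^*)+\kappa r^2/(64s)$, then $\beta$ is $r$-accurate.*

*(b) If $\beta$ is $r$-accurate and $r\le\frac12R\sqrt{\kappa/L}$, then $\|\beta-\beta^*\|_2\le4r\sqrt{L/(\kappa s)}$.*

Theorem 3.3 combines the two. In Theorem 3.5 the batches can be reused because, after rounding, the outer iterates coincide with those of an exact method that never looks at the batches.

For the lower bound we arrange the relevant features in layers, with consecutive layers sharing a weak latent factor. We plant these features one at a time and prove two complementary statements. If the transcript says little about a factor, then planting one more feature that loads on it is almost invisible, even to an observer who also sees one machine's data (Lemma A.2). If no single machine can see a factor, then the next round says little about the factors behind it (Lemma A.3). A protocol therefore advances by at most two layers per round.

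## 4 Illustrative Examples

### 4.1 Sparse Linear Regression

Fix a sufficiently large absolute constant $C_0$. Let $T^\star$ be the least number of rounds in which a protocol achieves $\|\widehat\beta-\beta^*\|_2\le C_0\sqrt{s\log p/N}$ with probability $3/4$ on all of $\mathcal P(s,p)$, using at most $C_0p\log(pN)$ bits per worker per round.

**Corollary 4.1.** *If $p\ge(Ns)^{20}$ and $N\ge Cs\log p$ for a large enough constant $C$, then, with tildes hiding powers of $\log p$,*

$$\widetilde\Omega\Big(\min\Big\{\Big(\frac sn\Big)^{1/3},\Big(\frac sm\Big)^{1/8}\Big\}\Big)\le1+T^\star\le\widetilde O\Big(1+\min\Big\{\Big(\frac sn\Big)^{1/2},\Big(\frac sm\Big)^{1/3}\Big\}\Big).$$

*In particular, $T^\star\le\mathrm{polylog}(p)$ if and only if $n+m\ge s/\mathrm{polylog}(p)$.*

### 4.2 Sparse Logistic and Huber Regression

The logistic loss has $L=1/4$, and the Huber loss with unit threshold has $L=1$. Both have $|\ell'|\le1$, so Hoeffding's inequality permits $\lambda_*=\sqrt{2\log(2p/\delta)/N}$ with probability $1-\delta$. Under Assumption 3.2, Theorem 3.5 gives $\ell_1$ error $O(s\lambda_*/\kappa)$ in polylogarithmically many rounds once $n+m\gtrsim s/\kappa$.

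For comparison, take $\kappa$ constant. For the logistic loss, the quadratic term in the recursion of Wang et al. contracts from the local estimator's error bound only when $n\gtrsim s^4\log p$. The Huber loss does not satisfy their third derivative assumption.

## 5 Conclusion and Discussion

With bounded features and a constant restricted eigenvalue, the threshold for learning in polylogarithmically many rounds is $n+m\approx s$. Several questions remain. The exponents in Corollary 4.1 do not match, and we have not optimized the requirement $p\ge(Ns)^{20}$. The hard distributions have restricted upper eigenvalues of order $T^2$, so the lower bound says nothing about well-conditioned designs. Finally, the algorithms take $s,\kappa,L,R$ and $\lambda_*$ as inputs, and an adaptive version would be useful.

## A Appendix

### A.1 Proof of Lemma 3.7

Let $u$ minimize $G$ on $\mathcal B$, and write $V=V_{c,r}$ and $e_k=G(z_k)-G(u)$. Optimality of $u$ gives $D_f(z_k,u)\le e_k$. Define

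$$\xi_k=\nabla f_{i_k}(z_{k-1})-\nabla f_{i_k}(c)+\nabla f(c)-\nabla f(z_{k-1}).$$

Given the past, $\xi_k$ has mean zero, and $\|\xi_k\|_\infty\le2L_fr$. Smoothness and convexity give $\|\nabla f_i(z)-\nabla f_i(u)\|_\infty^2\le2L_fD_{f_i}(z,u)$. Hence

$$v_k:=\mathbb E[\|\xi_k\|_\infty^2\mid\text{past}]\le16L_f(e_{k-1}+e_0).$$

The optimality condition for $z_k$, the smoothness of $f$ and (2.1) imply

$$e_k\le\frac{V(u,z_{k-1})-V(u,z_k)}\eta+\langle\xi_k,u-z_k\rangle-\frac{\|z_k-z_{k-1}\|_1^2}{4\eta}+\frac{2L_fr^2}b .$$

The last term accounts for rounding in $g$. The two middle terms sum to at most $Y_k=\langle\xi_k,u-z_{k-1}\rangle+\eta\|\xi_k\|_\infty^2$, and $|Y_k|\le3r\|\xi_k\|_\infty$.

With $\theta=\eta/(9r^2)$ we have $\theta|Y_k|\le1$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E[e^{\theta Y_k}\mid\text{past}]\le e^{2\theta\eta v_k}$. By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta$,

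$$\sum_kY_k\le2\eta\sum_kv_k+9r^2\log(1/\delta)/\eta .$$

Summing over $k$ and using $32\eta L_f=\alpha/4$, we get

$$\sum_{k=1}^be_k\le\frac\alpha4\Big(\sum_{k=1}^be_k+2be_0\Big)+\frac{9r^2\Gamma}\eta+2L_fr^2 .$$

Rearrange and use the convexity of $G$. □

### A.2 Proof of Lemma 3.8

Write $\Delta=\beta-\beta^*$ and $D(\Delta)=D_{\mathcal L}(\beta^*+\Delta,\beta^*)$.

(a) Since $\lambda\ge4\lambda_*$, the hypothesis gives

$$D(\Delta)+\tfrac34\lambda\|\Delta_{S^c}\|_1\le\tfrac54\lambda\|\Delta_S\|_1+s\lambda^2/\kappa. \tag{A.1}$$

If $\|\Delta_{S^c}\|_1>3\|\Delta_S\|_1$, this yields $D(\Delta)\le s\lambda^2/\kappa$ and $\|\Delta\|_1\le4s\lambda/\kappa$, which suffices.

Otherwise $\Delta$ lies in the cone of Assumption 3.2. Suppose $\|\Delta\|_2\ge2\lambda\sqrt s/\kappa$. Shrink $\Delta$ until equality holds, which preserves the hypothesis by convexity. Its norm is then at most $R/\sqrt s$, and (A.1) gives $4s\lambda^2/\kappa\le3.5s\lambda^2/\kappa$, a contradiction. Therefore $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2\le r$ and $D(\Delta)\le3.5s\lambda^2/\kappa\le\kappa r^2/s$.

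(b) Let $v$ have entries $\pm2r/s$ on $S$ and zero elsewhere. Averaging $D(v)\le\frac L{2N}\sum_i\langle x_i,v\rangle^2$ over the signs shows that some choice has $D(v)\le2Lr^2/s$. The vector $u=(\Delta+v)/2$ lies in the cone, and convexity gives $D(u)\le1.25Lr^2/s<\kappa R^2/s$. By convexity again, $\|u\|_2\le R/\sqrt s$, so $\kappa\|u\|_2^2\le1.25Lr^2/s$. Finish with $\|\Delta\|_2\le2\|u\|_2+2r/\sqrt s$ and $L/\kappa\ge2$. □

### A.3 Proof of Theorem 3.3 and Corollary 3.4

The ball $\mathcal B=\mathbb B(\widehat\beta_t,r)$ contains $\beta^*$. Since $\lambda_*\le\lambda/4$,

$$F_\lambda(\widehat\beta_t)-F_\lambda(\beta^*)\le\kappa r^2/s+\tfrac54\lambda r,\qquad F_\lambda(\beta^*)-\min_{\mathcal B}F_\lambda\le\tfrac52\lambda r .$$

The initial gap is thus at most $2\kappa r^2/s$. By Lemma 3.7 the final gap is at most $140\sqrt{d\Gamma/b}\,\kappa r^2/s\le\kappa r'^2/(64s)$. Lemma 3.8(a) proves the theorem.

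For the corollary, take $k_0=0$ and $b=\lfloor n/T_0\rfloor$, and replace $\delta$ by $\delta/T_0$. Then $\rho\le1/2$, and we iterate. □

### A.4 Proof of Theorem 3.5

**Parameters.** Let $\tau=\min\{(d/n)^{1/2},(d/m)^{1/3}\}$, $\delta'=(\delta/(2pNdT_0))^{C'}$ and $\Gamma=\log((p+1)/\delta')$. Set

$$K=\lceil C''\Gamma\rceil,\quad k_0=K+\lceil\tau\rceil,\quad b=\Big\lfloor\frac{\max(n,k_0m)}K\Big\rfloor,\quad\gamma=\frac{2\cdot10^5L\Gamma}b,\quad H=\Big\lceil\sqrt{2048\,d\gamma\Gamma/L}\Big\rceil .$$

In a stage of radius $r$, set

$$E_k=2^{-k}\,6HLr^2,\qquad r_k=\sqrt{2E_k/\gamma},\qquad\zeta=\frac{\gamma r}{2pH(3HL+4\gamma p)} .$$

We have $1\le b\le N(d+2)$ and $H\le C\Gamma\sqrt d$, so $r_0/\zeta\le e^{C\Gamma}$. A large constant $C''$ therefore ensures $r_K\le\zeta\delta'$. A large constant $C'$ then ensures $T_0H(K+1)\delta'\le\delta$.

Since $d/\max(n,k_0m)\le\tau^2$, we also have $H\le1+C\Gamma^{3/2}\tau$. The number of rounds is $k_0+T_0HK$, which obeys the stated bound.

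**The ideal run.** Consider the run that uses the same grid shifts but replaces $c_K$ by the exact minimizer $z_t^\star$ of $G_t$ on $\mathcal B$. Suppose $\beta^*\in\mathcal B$, and write $V=V_{c,r}$. Optimality of $z_t^\star$ and convexity give

$$G_t(z_t^\star)+\gamma V(\beta^*,z_t^\star)\le G_t(\beta^*)\le A_{t-1}F_\lambda(\bar\beta_{t-1})+tF_\lambda(\beta^*)+\gamma V(\beta^*,z_{t-1}).$$

On $\mathcal B$ the function $F_\lambda$ is $3Lr$-Lipschitz in $\ell_1$, and $\|z_t-z_t^\star\|_1\le2p\zeta$. By (2.1), the potential $\Psi_t=A_t(F_\lambda(\bar\beta_t)-F_\lambda(\beta^*))+\gamma V(\beta^*,z_t)$ satisfies

$$\Psi_t\le\Psi_{t-1}+2p\zeta(3HLr+4\gamma pr)=\Psi_{t-1}+\gamma r^2/H .$$

Hence $\Psi_H\le4\gamma r^2\Gamma$, and

$$F_\lambda(\bar\beta_H)-F_\lambda(\beta^*)\le8\gamma r^2\Gamma/H^2\le\kappa r^2/(256s).$$

By Lemma 3.8(a) the output is $r/2$-accurate. By induction over the stages, the ideal run ends $2r_*$-accurate.

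**The actual run.** The ideal states are independent of the batches. Start steps 2 and 3 from one such state. The components of $A_t\mathcal L\circ\pi_t$ are $2L$-smooth because $t^2\le2A_t$. The function $G_t$ is $\gamma$-strongly convex in $\ell_1$ on $\mathcal B$, and its gap at $c_0$ is at most $E_0$.

If the gap at $c_k$ is at most $E_k$, then $z_t^\star\in\mathbb B(c_k,r_k)$. Batch $k$ is independent of $c_k$, so Lemma 3.7 applies. Except with probability $\delta'$, the next gap is at most

$$E_k/4+38400L\Gamma E_k/(\gamma b)\le E_{k+1}.$$

Thus $\|c_K-z_t^\star\|_1\le\zeta\delta'$ except with probability $K\delta'$. A uniformly shifted grid separates two such points with probability at most $\delta'$.

Take a union bound over the $T_0H$ ideal states. With probability at least $1-\delta$, every actual step started from an ideal state produces the next ideal state. The two runs then coincide. □

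### A.5 Proof of Theorem 3.6

Symbols introduced in this section are local to it. By (3.1) we may assume that $M$ is large.

#### The hard distributions

Let $k=2T'+1$ be the smallest odd square with $T'\ge T+1$, so that $k\le20T$. Put

$$q=\lfloor s/k\rfloor,\qquad\bar s=kq,\qquad Q=\lfloor p/s\rfloor\ge M^{19},\qquad\epsilon=10k/\sqrt q .$$

Form $\bar s$ disjoint groups of $Q$ features each. Group $a$ belongs to layer $\lceil a/q\rceil$ and has a hidden index $J_a$. The $J_a$ are independent and uniform on $[Q]$, and all observations share them.

Each observation has independent uniform signs $\eta_0,\dots,\eta_k$, and its response is $y=\sqrt k\,\eta_0$. Let $\zeta_l=\eta_{l-1}-\eta_l$ for $l<k$, and $\zeta_k=\eta_{k-1}$. Given $\eta$, the features are independent signs. If a group $a$ in layer $l$ is *planted*, its feature $J_a$ has conditional mean $\epsilon\zeta_l$. All other features have conditional mean zero. Let $P_a$ be the joint law in which groups $1,\dots,a$ are planted.

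Set $h=C_1T\epsilon^2s(m+B/p)$ and $\theta=c_0/\log M$, where the constant $C_1$ is large and $c_0$ is small. Since $\epsilon^2\le CT^3/s$, a large enough constant in (3.1) gives

$$\epsilon^2(n+m+h)\log^3M\le c_1, \tag{A.2}$$

with $c_1$ as small as we wish in terms of $c_0$.

We compare $P_{\bar s}$ with $P_{\bar s-q}$. Fix $J$ in either model. Conditioning on $\eta$ shows that $\Sigma\succeq(1-2\epsilon^2)I\succeq I/2$. For $Z=\langle u,x\rangle+u_0y$, Hoeffding's lemma applied first to $x$ and then to $\eta$ gives

$$\log\mathbb Ee^Z\le\tfrac12\|u\|_2^2+\tfrac12\operatorname{Var}\mathbb E[Z\mid\eta]\le\mathbb EZ^2 .$$

By symmetry, $\beta^*$ equals $\sqrt k\,v_l/(q\epsilon)$ on the planted features of layer $l$, and it vanishes elsewhere. The vector $v$ minimizes

$$\frac1k\mathbb E(y-\langle x,\beta\rangle)^2=\sum_{l=1}^k(v_l-v_{l-1})^2+\sum_{l=1}^k\vartheta_lv_l^2,\qquad0\le\vartheta_l\le\frac1{q\epsilon^2}=\frac1{100k^2}.$$

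Here $v_0=1$, and under $P_{\bar s-q}$ also $v_k=0$.

The first sum alone is minimized by $v_l^0=1$ under $P_{\bar s}$, and by $v_l^0=1-l/k$ under $P_{\bar s-q}$. Comparing $v$ with $v^0$ shows that the residual variance is at most $1.01$. It also shows that the squared increments of $v-v^0$ sum to at most $1/(100k)$, whence $|v_l-v_l^0|\le0.1$. Since $\|\beta^*\|_2^2=\sum_{l\ge1}v_l^2/(100k)$,

$$0.09\le\|\beta^*\|_2\le0.11\ \text{ under }P_{\bar s},\qquad\|\beta^*\|_2\le0.068\ \text{ under }P_{\bar s-q}. \tag{A.3}$$

For every $J$, both distributions belong to $\mathcal P(s,p)$.

#### Bounded likelihood ratios

On one machine, a column is a vector $w\in\{\pm1\}^n$. A planted column in layer $l$ depends on $\xi=(\eta_{l-1},\eta_l)\in\{\pm1\}^{2n}$. Its density relative to the uniform law is $\Lambda^0(w;\xi)=\prod_{v=1}^n(1+\epsilon w_v\zeta_{l,v})$. Write $\mathbb E_w$ and $\mathbb E_\xi$ for uniform averages, and $\mathrm{KL}(\nu)$ for the divergence of $\nu$ from the uniform law.

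**Lemma A.1.** *There is a function $\Lambda$ with $|\Lambda-1|\le\theta$ such that $\mathbb E_w\Lambda=1$ and $\mathbb E_w|\Lambda-\Lambda^0|\le M^{-8}$ for every $\xi$. For all laws $\nu$ of $\xi$ and $\mu$ of $w$, it satisfies*

$$\mathbb E_w\Big(\int\Lambda\,d\nu-1\Big)^2\le C\epsilon^2(\mathrm{KL}(\nu)+1),\qquad\mathbb E_\xi\Big(\int\Lambda\,d\mu-1\Big)^2\le C\epsilon^2(\mathrm{KL}(\mu)+1). \tag{A.4}$$

*Proof.* Fix one argument and let the other be uniform. Then $\Lambda^0=\prod_v(1+u_v)$ with independent symmetric $|u_v|\le2\epsilon$. Its fourth moment is bounded, and $|\log\Lambda^0-\sum_vu_v|\le4n\epsilon^2$. By Hoeffding's inequality and (A.2), clipping $\Lambda^0$ to $[1-\theta/2,1+\theta/2]$ changes it by at most $M^{-8}/2$ in $L^2$. Add a function of $\xi$ to restore $\mathbb E_w\Lambda=1$. The total change is at most $M^{-8}\le\epsilon$ in $L^2$ of either argument, so it suffices to prove (A.4) for $\Lambda^0$.

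For $\Lambda^0$, each left side equals $\mathbb E\prod_v(1+\sigma\epsilon^2U_vU_v')-1$, where $U'$ is an independent copy of $U$. In the first case $U=\zeta_l$ under $\nu$ and $\sigma=1$. In the second, $U\sim\mu$ and $\sigma\in\{1,2\}$. Because $4n\epsilon^2\le1$, this is at most

$$2\epsilon^2\|\mathbb EU\|_2^2+4\epsilon^4\,\mathbb E\langle U,U'\rangle^2 .$$

Under the uniform law, $\langle z,U\rangle$ is subgaussian with variance proxy $2\|z\|_2^2$. The Donsker–Varadhan inequality therefore gives $\|\mathbb EU\|_2^2\le4\,\mathrm{KL}$ and $\mathbb E\langle z,U\rangle^2\le8\|z\|_2^2(\mathrm{KL}+1)$. Take $z=U'$, for which $\|z\|_2^2\le4n$. □

From now on $P_a$ uses $\Lambda$ in place of $\Lambda^0$. This changes it by at most $msM^{-8}$ in total variation. Its expectation is denoted $\mathbb E_a$.

#### The transcript

By averaging, we may fix the protocol's coins. Let the master publish its data in an initial round, and let all replies be public. We obtain a blackboard protocol with $T'$ simultaneous rounds, some possibly empty, whose output is a function of the board.

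We also publish some columns. Let $K=M^{12}$. For each group, independently draw a uniform number in $\{0,\dots,K-1\}$ and that many i.i.d. uniform indices in $[Q]$. In round 1, all machines publish these *pinned* columns, which the original protocol ignores. If worker $j$ now sends $B_j$ bits, then $\sum_{j\ge2}B_j\le B+mnsK$, so

$$\sum_{j\ge2}B_j/Q\le Cs(m+B/p). \tag{A.5}$$

Let $\Pi_t$ consist of the pinned positions and the board after round $t$. Put $\mathcal F_{t,a}=\sigma(\Pi_t,J_1,\dots,J_a)$. Let $X_j$ and $\eta_j$ be the data and latent signs of machine $j$. A transcript restricts each $X_j$ separately. Consequently, **under $P_a$ the pairs $(X_j,\eta_j)$ are independent given $\mathcal F_{t,a}$.**

When $a$ is fixed, let $w_{ji}$ be machine $j$'s part of column $i$ in group $a+1$, and let $w_i=(w_{ji})_j$. Let $\xi_j$ be the pair of factors for that group's layer, and put $\Lambda_{ji}=\Lambda(w_{ji};\xi_j)$. Write $\operatorname{avg}_i$ for the average over $i\in[Q]$. Under $P_a$, the index $J_{a+1}$ is independent of everything else, and

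$$dP_{a+1}/dP_a=\prod_j\Lambda_{j,J_{a+1}}. \tag{A.6}$$

Pinning bounds the conditional mutual information under $P_a$:

$$\operatorname{avg}_iI(\eta_j;w_{ji}\mid\mathcal F_{t,a})\le n(k+1)/K. \tag{A.7}$$

For $t=0$ the left side is zero. For $t\ge1$, condition on all of $\mathcal F_{t,a}$ except the pins of group $a+1$, and reveal $K$ random columns of that group in turn. The $K$ information increments about $\eta_j$ sum to at most its entropy. Their average bounds the left side of (A.7).

Put $a_t=2tq$. For $0\le t<T'$, let $\Phi_{t,a,j}$ be the divergence from uniform of the $P_a$-conditional law of $(\eta_{j,l})_{l\ge2t+2}$ given $\mathcal F_{t+1,a}$. By conditional independence, this law depends only on $\mathcal F_{t,a}$ and on machine $j$'s message in round $t+1$. Define

$$g_{t,a}=\sum_{j\ge2}\mathbb E_a[\Phi_{t,a,j}\mid\mathcal F_{t,a}],\qquad g_{-1,a}=g_{T',a}=0 .$$

All the $P_a$ have the same finite support, so these variables are defined under each of them.

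#### Planting one more feature

**Lemma A.2.** *Let $0\le t\le T'$ and $a_t\le a<\bar s$, and put $r_{ji}=\mathbb E_a[\Lambda_{ji}\mid\mathcal F_{t,a}]$. There is an $\mathcal F_{t,a}$-measurable set $\mathcal S_{t,a}\subseteq[Q]$ such that, for every $j$ and every $G\in\mathcal F_{t,a}$ contained in $\{g_{t-1,a}\le h\}$:*

*(i) $\prod_{j'\ne j}r_{j'i}\le C$ for all $i\in\mathcal S_{t,a}$;*

*(ii) $\mathbb E_a[\,|\mathcal S_{t,a}^c|/Q\,;G]\le CM^{-4}$;*

*(iii) every $\psi$ measurable with respect to $\mathcal G_j=\sigma(\mathcal F_{t,a},X_j,\eta_j)$ satisfies*

$$\big|\mathbb E_{a+1}[\psi;G,\ J_{a+1}\in\mathcal S_{t,a}]-\mathbb E_a[\psi;G]\big|\le CM^{-4}\|\psi\|_\infty .$$

*Proof.* Work under $P_a$ and write $\mathcal F=\mathcal F_{t,a}$.

*Step 1: a uniform law of large numbers.* Let $\mathcal H$ be the set of tuples $f=(f_1,\dots,f_m)$ such that each $f_j$ lies in the convex hull of the $4^n$ functions $\Lambda(\cdot;\xi)-1$, and $\sum_j\mathbb E_wf_j^2\le2\theta$. Each $f_j$ has mean zero and is bounded by $\theta$. For a full column $w=(w_j)_j$, define

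$$R_f=\prod_j(1+f_j(w_j)),\qquad\bar R_f=\min(R_f,e^2),$$

$$\varphi_f=\Big(\Big|\sum_jf_j(w_j)\Big|-1\Big)_++\Big(\sum_jf_j(w_j)^2-1\Big)_+ .$$

Fix $f\in\mathcal H$ and let $w$ be uniform. Bernstein's inequality gives $\mathbb E\varphi_f\le Cme^{-1/(C\theta)}\le M^{-8}$ when $c_0$ is small. Moreover, $\mathbb ER_f=1$ and $\mathbb ER_f^2\le e^{2\theta}$, and $R_f>e^2$ implies $\varphi_f\ge1$. By Cauchy–Schwarz, $|\mathbb E\bar R_f-1|\le2M^{-4}$.

The columns $w_1,\dots,w_Q$ of group $a+1$ are i.i.d. uniform. Each convex hull has Rademacher complexity at most $C\sqrt{n/Q}$. The functions $\varphi_f$ and $\bar R_f=\exp\min\{2,\sum_j\log(1+f_j)\}$ are built from the $f_j$ by sums and $C$-Lipschitz scalar maps. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) bound their expected uniform deviations by $Cm\sqrt{n/Q}\le M^{-8}$. Hence

$$\mathbb E_a\sup_{f\in\mathcal H}\operatorname{avg}_i\varphi_f(w_i)\le2M^{-8},\qquad\mathbb E_a\sup_{f\in\mathcal H}\big|\operatorname{avg}_i\bar R_f(w_i)-1\big|\le3M^{-4}. \tag{A.8}$$

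*Step 2: the posterior gives an element of $\mathcal H$.* Let $\nu_j$ be the law of $\xi_j$ given $\mathcal F$. From now on let $f_j=\int\Lambda(\cdot;\xi)\,d\nu_j-1$, and define the event $E=\{\sum_j\mathbb E_wf_j^2\le\theta\}\in\mathcal F$. We claim that

$$P_a(G\setminus E)\le M^{-8}. \tag{A.9}$$

If $t=0$, each $\nu_j$ is uniform, and $E$ holds by (A.4) and (A.2).

Let $t\ge1$. Group $a+1$ lies in layer $2t+1$ or later, so $\mathrm{KL}(\nu_j)\le\Phi_{t-1,a,j}$. Given $\mathcal F_{t-1,a}$, the variables $\mathrm{KL}(\nu_j)$ for $j\ge2$ are independent and lie in $[0,2n]$. Their total mean is at most $g_{t-1,a}$. On $\{g_{t-1,a}\le h\}$, Chernoff's bound shows that their sum exceeds $2h+16n\log M$ with conditional probability at most $M^{-8}$. The master contributes at most $2n$. Now (A.4) and (A.2) prove (A.9).

*Step 3: the set $\mathcal S$.* Let $r'_{ji}=1+\mathbb E_a[f_j(w_{ji})\mid\mathcal F]$. This is the mean of $\Lambda$ under the product of the conditional marginals of $w_{ji}$ and $\xi_j$, whereas $r_{ji}$ uses their joint conditional law. Put $e_i=\sum_j|r_{ji}-r'_{ji}|$. Pinsker's inequality and (A.7) give

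$$\mathbb E_a\operatorname{avg}_ie_i\le m\sqrt{n(k+1)/K}\le M^{-4}. \tag{A.10}$$

Define

$$\mathcal S=\mathcal S_{t,a}=\{i:\ \mathbb E_a[\varphi_f(w_i)\mid\mathcal F]\le1,\ e_i\le1\}.$$

Markov's inequality with (A.8) and (A.10) gives $\mathbb E_a[|\mathcal S^c|/Q;E]\le CM^{-4}$. With (A.9), this proves (ii).

For $i\in\mathcal S$ we have

$$\sum_j(r'_{ji}-1)\le2,\qquad\sum_j(r_{ji}-1)\le3,\qquad\sum_j\mathbb E_a[f_j(w_{ji})^2\mid\mathcal F]\le2. \tag{A.11}$$

All $r_{ji}$ and $r'_{ji}$ are at least $1/2$, so (i) follows from $1+x\le e^x$. The mean value theorem on the segment from $r'$ to $r$ likewise gives

$$\Big|\prod_{j'\ne j}r_{j'i}-\prod_{j'\ne j}r'_{j'i}\Big|\le Ce_i. \tag{A.12}$$

*Step 4: the likelihood ratio.* By (A.6) and conditional independence, the first expectation in (iii) equals $\mathbb E_a[\psi W;G]$, where

$$W=\operatorname{avg}_i\mathbf 1_{i\in\mathcal S}\,\Lambda_{ji}\prod_{j'\ne j}r_{j'i}\le C .$$

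By (A.9), it remains to show that $\mathbb E_a[|W-1|;E]\le CM^{-4}$.

Obtain $f'$ from $f$ by replacing $f_j$ with $\Lambda(\cdot;\xi_j)-1$. On $E$ we have $f'\in\mathcal H$. Conditional independence gives

$$\mathbb E_a[R_{f'}(w_i)\mid\mathcal G_j]=\Lambda_{ji}\prod_{j'\ne j}r'_{j'i}.$$

Together with (A.11), it also gives $\mathbb E_a[R_{f'}(w_i)^2\mid\mathcal G_j]\le C$ for $i\in\mathcal S$. By (A.12) and Jensen's inequality, $\mathbb E_a[|W-1|;E]$ is at most the expectation on $E$ of

$$C\operatorname{avg}_ie_i+\operatorname{avg}_i\mathbf 1_{i\in\mathcal S}(R_{f'}-\bar R_{f'})(w_i)+e^2|\mathcal S^c|/Q+\big|\operatorname{avg}_i\bar R_{f'}(w_i)-1\big| .$$

The first, third and fourth terms were bounded above. For the second, use $R_{f'}-\bar R_{f'}\le R_{f'}\mathbf 1\{\varphi_{f'}\ge1\}$, Cauchy–Schwarz and (A.8). Each term contributes at most $CM^{-4}$. □

For $a\ge a_t$, let $G_{t,a}\in\mathcal F_{t,a}$ be the event that

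$$J_{a'+1}\in\mathcal S_{t',a'}\ \text{ and }\ g_{t',a'+1}\le h\qquad\text{for all }0\le t'\le t\text{ and }a_{t'}\le a'<a .$$

Put $G'_{t,a}=G_{t,a}\cap\{J_{a+1}\in\mathcal S_{t,a}\}$. Then $G_{t,a}\subseteq\{g_{t-1,a}\le h\}$ and $G_{t,a+1}\subseteq G'_{t,a}$. Iterating (iii) shows that every $[0,1]$-valued function $\psi$ of $(\Pi_t,X_j,\eta_j)$ satisfies

$$\mathbb E_a[\psi;G_{t,a}]\le\mathbb E_{a_t}\psi+CsM^{-4}. \tag{A.13}$$

#### The information in the next round

**Lemma A.3.** *For $0\le t\le T'$, with $C$ independent of $C_1$,*

$$\sum_{a=a_t}^{\bar s-1}P_{a+1}\big(G'_{t,a},\ g_{t,a+1}>h\big)\le\frac C{C_1T}.$$

*Proof.* The case $t=T'$ is trivial, so let $t<T'$. For $a\le a_t+q$, the factors with index at least $2t+2$ do not affect the data, and $g_{t,a}=0$. Fix $a\ge a_t+q$ and a worker $j$. Let $\chi=(\eta_{j,l})_{l\ge2t+2}$, and let $\mathcal V$ be generated by $\mathcal F_{t,a}$ and $j$'s message in round $t+1$.

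*Step 1: one increment.* Let $\nu$ be the $P_a$-law of $\chi$ given $\mathcal V$, and let $\rho_i=\mathbb E_a[\Lambda_{ji}\mid\mathcal V,\chi]$. By (A.6), the $P_{a+1}$-law of $\chi$ given $\mathcal V$ and $J_{a+1}=i$ is $\nu^i=\rho_i\nu/\int\rho_i\,d\nu$. With $u$ the uniform law,

$$\mathrm{KL}(\nu^i)=\int\log(\nu/u)\,d\nu^i+\mathrm{KL}(\nu^i\|\nu). \tag{A.14}$$

Evaluate this at $i=J_{a+1}$ and integrate over $G'_{t,a}$ under $P_{a+1}$.

For the first term, apply Lemma A.2(iii) to $\psi=\max\{\log(\nu/u)(\chi),-4\log M\}$. This is $\mathcal G_j$-measurable and bounded in absolute value by $CM$. Since $(\log z)_+\le z$, the truncation raises the $\nu$-mean by at most $M^{-4}$. The first term thus contributes at most $\mathbb E_a[\Phi_{t,a,j};G_{t,a}]+CM^{-3}$.

For the second term, the $\chi^2$ bound gives $\mathrm{KL}(\nu^i\|\nu)\le4\int(\rho_i-1)^2d\nu$. By Lemma A.2(i), the likelihood ratio on $\sigma(\mathcal V,J_{a+1})$ is at most $C$ on $G'_{t,a}$. Altogether,

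$$\mathbb E_{a+1}[\Phi_{t,a+1,j};G'_{t,a}]\le\mathbb E_a[\Phi_{t,a,j};G_{t,a}]+C\,\mathbb E_a[\operatorname{avg}_i(\rho_i-1)^2;G_{t,a}]+CM^{-3}. \tag{A.15}$$

*Step 2: the bit budget.* Let $X_{j,\le a}$ consist of machine $j$'s responses and its first $a$ groups. Consider all completions of $X_{j,\le a}$ that produce $j$'s observed messages through round $t+1$, given the observed board. Let $\mu_{a,i}$ be the law of $w_{ji}$ in a uniformly chosen such completion. It is a function of $(\Pi_t,X_j)$.

Under $P_a$, the measure $\mu_{a,i}$ is exactly the conditional law of $w_{ji}$ given $(\mathcal V,\eta_j,X_{j,\le a})$. By Jensen's inequality, we may replace $\operatorname{avg}_i(\rho_i-1)^2$ in (A.15) by

$$\psi_a=\operatorname{avg}_i\Big(\int\Lambda(w;\xi_j)\,\mu_{a,i}(dw)-1\Big)^2\in[0,1].$$

This is a function of $(\Pi_t,X_j,\eta_j)$, so (A.13) applies. Both factors in $\xi_j$ have index at least $2t+1$. Under $P_{a_t}$ they are therefore uniform and independent of $(\Pi_t,X_j)$. The second bound in (A.4) gives

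$$\mathbb E_a[\psi_a;G_{t,a}]\le C\epsilon^2\big(1+\mathbb E_{a_t}\operatorname{avg}_i\mathrm{KL}(\mu_{a,i})\big)+CM^{-3}. \tag{A.16}$$

Let $\pi$ be the fraction of completions of $X_{j,\le a_t}$ that are consistent with $j$'s messages. Under $P_{a_t}$, the chain rule over groups and subadditivity of entropy within groups give

$$\sum_a\sum_i\mathbb E_{a_t}\mathrm{KL}(\mu_{a,i})\le\mathbb E_{a_t}\log(1/\pi)\le B_j. \tag{A.17}$$

For the last inequality, fix the pinned positions, the other machines' data and $X_{j,\le a_t}$. The rest of $X_j$ is uniform. Worker $j$'s messages partition its values into at most $2^{B_j}$ cells, and $\pi$ is the measure of the realized cell.

*Step 3: summation.* Put $u_a=\mathbb E_a[g_{t,a};G_{t,a}]$, so that $u_{a_t+q}=0$. By the definition of $G_{t,a+1}$,

$$u_{a+1}+h\,P_{a+1}(G'_{t,a},\ g_{t,a+1}>h)\le\sum_{j\ge2}\mathbb E_{a+1}[\Phi_{t,a+1,j};G'_{t,a}].$$

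Insert (A.15) and (A.16), and sum over $a$. The $u_a$ telescope. By (A.17) and (A.5), $h$ times the sum in the lemma is at most

$$C\epsilon^2\Big(ms+\sum_{j\ge2}B_j/Q\Big)+CmsM^{-3}\le C\epsilon^2s(m+B/p)=\frac{Ch}{C_1T}.$$

□

#### Completing the proof

Let $t(a)=\lfloor a/(2q)\rfloor$ and $G_a=G_{t(a),a}$. Then $P_0(G_0)=1$ and $G_{a+1}=G_{t(a),a+1}$.

Lemma A.2(iii) with $\psi=1$ gives $P_{a+1}(G'_{t(a),a})\ge P_a(G_a)-CM^{-4}$. For $t\le t(a)$, part (i) at time $t(a)$ and part (ii) at time $t$ give

$$P_{a+1}(G'_{t(a),a},\ J_{a+1}\notin\mathcal S_{t,a})\le CM^{-4}.$$

Since $G_a\subseteq G_{t,a}$ for $t\le t(a)$, it follows that

$$P_{a+1}(G_{a+1})\ge P_a(G_a)-CTM^{-4}-\sum_{t\le t(a)}P_{a+1}(G'_{t,a},\ g_{t,a+1}>h).$$

Sum over $a$ and apply Lemma A.3. For a large enough $C_1$ we obtain $P_{\bar s}(G_{\bar s})\ge0.9$.

Now $t(\bar s)=T'$ and $a_{T'}=\bar s-q$. Apply (A.13) to the indicator of $\mathcal A=\{\|\widehat\beta\|_2>0.079\}$, and return from $\Lambda$ to $\Lambda^0$. In the original models this gives

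$$P_{\bar s}(\mathcal A)\le P_{\bar s-q}(\mathcal A)+0.2 .$$

By (A.3), the error is at least $0.01$ on $\mathcal A^c$ under $P_{\bar s}$, and on $\mathcal A$ under $P_{\bar s-q}$. These two probabilities sum to at least $0.8$ for every value of the coins. After averaging over the coins, some model and some value of $J$ have error probability at least $0.4$. □

### A.6 Proof of Corollary 4.1

For the lower bound, the target error is below $0.01$ when $N\ge Cs\log p$. Apply Theorem 3.6 with $B=C_0Tmp\log(pN)$.

For the upper bound, take $\ell(y,v)=(y-v)^2/2$, so that $L=1$. Each coordinate of $x(y-\langle x,\beta^*\rangle)$ is centered and has bounded subgaussian norm. Hence $\lambda_*=C\sqrt{\log p/N}$ is valid with probability $0.99$.

For the curvature we use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $A$ has $N$ independent isotropic rows of bounded subgaussian norm, and $g$ is a standard Gaussian vector, then every set $\mathcal T$ satisfies

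$$\mathbb E\sup_{v\in\mathcal T}\big|\|Av\|_2-\sqrt N\|v\|_2\big|\le C\,\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle| .$$

Take rows $\Sigma^{-1/2}x_i$, and let $\mathcal T$ consist of the unit vectors $\Sigma^{1/2}\Delta$ with $\Delta$ in the cone. These have $\|\Delta\|_1\le4\sqrt{2s}$, and $\Sigma$ has unit diagonal, so the right side is at most $C\sqrt{s\log p}$. By Markov's inequality, $\kappa=1/16$ is valid on the whole cone with probability $0.99$.

Apply Theorem 3.5 with $R=\sqrt s$ and $\delta=0.01$, and then Lemma 3.8(b). Their conditions on $r_*$ hold because $N\ge Cs\log p$. All gradients, and the inverse of the precision required in Algorithm 1, are polynomial in $pN$. Each message therefore fits in $O(p\log(pN))$ bits. □
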